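\documentclass[a4paper,10pt,number]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[total={17cm,25.7cm}]{geometry}
\usepackage{mathtools,amssymb,wasysym}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{counterexample}[theorem]{Counterexample}
\newdefinition{notation}[theorem]{Notation}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Lip}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Reduction of the Ollivier Curvature to Componentwise Linear Programmes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Ollivier curvature of an edge is defined through a Wasserstein distance. Kelly (2019) expressed this distance, in an arbitrary graph, as the largest of three terms. One is explicit, and the other two are found by solving reduced linear programmes on the connected components of a subgraph formed from the short cycles through the edge. We give a short, self-contained proof. Once the ends of the edge are deleted, the bounds in the programmes are described by two distance functions. Truncating between these functions turns a Lipschitz map into a feasible point of the programmes and also turns a feasible point into a Lipschitz map, so one lemma gives both inequalities for all three terms. We also correct two misprints in the statement of the theorem, and a coefficient in the exact expression that was deduced from it.
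\end{abstract}
\end{frontmatter}

\section{Introduction}

The Ollivier curvature \cite{Ollivier} of an edge measures the cost of transporting the neighbours of one end onto the neighbours of the other. It depends only on the two degrees and on how the triangles, squares and pentagons through the edge fit together. Jost and Liu \cite{JostLiu} bounded it in terms of triangles, and Bhattacharya and Mukherjee \cite{BM} studied it in bipartite graphs and graphs of girth at least five by splitting the dual transport problem into three cases. Kelly \cite{Kelly} showed that the exact expressions originally claimed in Ref.~\cite{BM} can fail, and determined what the method does give in an arbitrary graph: one case can be solved outright, and the other two break up into independent linear programmes. This result, Theorem~9 of Ref.~\cite{Kelly}, is our subject.

We know of no proof of it other than the original. The closest later work is that of Micaletto \cite{Micaletto}, who uses total unimodularity and maximum-weight closures to obtain a different reduction, to one minimum cut per edge. Kelly's proof restricts the problem to a core neighbourhood by Lipschitz extension and obtains integral optimisers from total unimodularity. It then treats the three cases separately, improving an optimiser by five kinds of modification with the help of a $6\times6$ table of distances between classes of vertices. A further case analysis shows that solutions of the reduced programmes fit together.

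In the proof below, all of the modifications and the fitting together are performed by the single operation $x\mapsto(x\lor\ell)\land h$, where $\ell$ and $h$ are explicit distance functions (Lemma~\ref{lem:trunc}). Its verification does not distinguish between the three cases, or between squares and pentagons. The only other ingredient is a brief averaging argument (Lemma~\ref{lem:round}), and no outside result is needed. Cutting off a Lipschitz map by distance functions is a standard device, related to McShane's extension formula \cite{McShane} and used for the Ollivier curvature in Ref.~\cite{MW}. What we add is the choice of $\ell$ and $h$, and the observation that the same truncation works in both directions.

Section~\ref{sec:method} describes the programmes and reduces the problem to three cases. Section~\ref{sec:proof} proves the theorem and then applies it. Our notation is mostly that of Ref.~\cite{Kelly}.

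\begin{notation}
Fix an edge $uv$ of a simple, locally finite graph $G$ with graph distance $\rho$; we may take $G$ to be connected. A vertex $w$ has neighbour set $N(w)$ and degree $d_w$, and $m_w:=1/d_w$. We write $\lor$ for maximum, $\land$ for minimum and $[r]_+:=r\lor0$.
\begin{enumerate}
\item $H$ is $G$ with the vertices $u$ and $v$ deleted, $A:=N(u)\setminus\{v\}$ and $B:=N(v)\setminus\{u\}$.
\item A vertex of $A$ belongs to $\triangle(uv)$, $\square(u)$ or $\pentagon(u)$ if the shortest cycle containing both it and the edge $uv$ has length $3$, $4$ or $5$ respectively, and to $\Fr(u)$ otherwise. Likewise $B$ is partitioned into $\triangle(uv)$, $\square(v)$, $\pentagon(v)$ and $\Fr(v)$. For $w\in\{u,v\}$ the sizes of these classes are $\triangle_{uv}$, $\square_w$, $\pentagon_w$ and $n_w$.
\item $\pentagon(u,v)$ is the set of vertices at distance $2$ from both $u$ and $v$.
\item We put
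\[
D_1:=\triangle(uv),\qquad D_0:=D_1\cup\square(u)\cup\square(v),\qquad D_{-1}=R:=D_0\cup\pentagon(u)\cup\pentagon(v)\cup\pentagon(u,v).
\]
The subgraph induced on $R$ has connected components $R_1,\dots,R_K$.
\end{enumerate}
A real-valued map $x$ \emph{respects} an edge $ab$ if $|x(a)-x(b)|\le1$. If two maps respect an edge, so do their maximum and their minimum. A map on $G$ is \emph{Lipschitz}, meaning $|x(a)-x(b)|\le\rho(a,b)$ for all $a,b$, exactly when it respects every edge.
\end{notation}

\section{The Programmes of Kelly and the Reduction to Three Cases}\label{sec:method}

The \emph{profit} of a map $x:G\to\R$ and the \emph{Wasserstein distance} across $uv$ are
\[
W_{uv}(x):=m_u\sum_{a\in N(u)}x(a)-m_v\sum_{b\in N(v)}x(b),\qquad
W(u,v):=\sup_{x\text{ Lipschitz}}W_{uv}(x),
\]
and the Ollivier curvature is $\kappa(u,v):=1-W(u,v)$. For $a\in H$, let $c(a)$ be the coefficient of $x(a)$ in the profit. Thus $c$ is $m_u-m_v$ on $A\cap B$, $m_u$ on $A\setminus B$, $-m_v$ on $B\setminus A$ and $0$ elsewhere.

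The reduced programmes use the following ranges of values, where a number stands for a one-point interval:
\begin{equation}\label{eq:table}
\begin{array}{c|c|ccc|ccc}
\alpha&\triangle(uv)&\square(u)&\pentagon(u)&\Fr(u)&\square(v)&\pentagon(v)&\Fr(v)\\ \hline
1&[0,1]&1&1&1&0&0&0\\
0&[-1,1]&[0,1]&1&1&[-1,0]&-1&-1\\
-1&[-1,0]&[-1,1]&[0,1]&1&[-2,0]&[-2,-1]&-2
\end{array}
\end{equation}
No range is imposed on $\pentagon(u,v)$. For $\alpha\in\{0,-1\}$ and $1\le k\le K$, define
\begin{equation}\label{eq:LP}
\Lambda_k^\alpha:=\max\sum_{a\in R_k\cap D_\alpha}c(a)\,x(a),
\end{equation}
the maximum being over all $x:R_k\cap D_\alpha\to\R$ that obey row $\alpha$ of \eqref{eq:table} and respect every edge with both ends in $R_k\cap D_\alpha$. These constraints are (17) and (18) of Ref.~\cite{Kelly}, where the edge conditions are written with incidence matrices and the optimal values are denoted $(\mathbf c_k^0)^T\mathbf x_k^0$ and $(\mathbf c_k^-)^T\mathbf x_k^-$. Kelly's theorem is the identity
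\begin{equation}\label{eq:main}
W(u,v)=\left(1-\frac{\triangle_{uv}}{d_u\lor d_v}\right)\lor
\left(\frac{n_u+\pentagon_u}{d_u}+\frac{n_v+\pentagon_v}{d_v}+\sum_k\Lambda_k^0\right)\lor
\left(\frac{n_u-1}{d_u}+\frac{2n_v}{d_v}+\sum_k\Lambda_k^{-1}\right).
\end{equation}

In stating it we have corrected two misprints.
\begin{enumerate}
\item The printed cost vectors have $m_v$ on $B\setminus A$. The intended value is $-m_v$, and this is the value used when the theorem is applied in Ref.~\cite{Kelly}.
\item The printed list of variables for $\alpha=-1$ omits $R_k\cap\pentagon(u,v)$, although the constraint matrix has columns for these vertices. They are variables of cost zero.
\end{enumerate}
Both corrections are necessary.

\begin{counterexample}
Let $G$ be a pentagon $uapbv$ with two leaves attached to each of $u$ and $v$. Then $W(u,v)=7/4$. The right side of \eqref{eq:main} is $3/2$ with the printed signs, and is $2$ if the signs are corrected but the variable $x(p)$ and its constraints are omitted.
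\end{counterexample}
\begin{proof}
The map equal to $1$ on $A$, $0$ on $\{u,p\}$, $-1$ on $\{v,b\}$ and $-2$ on the leaves at $v$ is Lipschitz and has profit $7/4$. This is optimal because $N(u)$ can be paired with $N(v)$ at distances $1,1,2,3$. The first two terms of \eqref{eq:main} are $1$ and $3/2$. The third is $5/4+\Lambda_1^{-1}$, and the two faulty readings give $\Lambda_1^{-1}=0$ and $\Lambda_1^{-1}=3/4$ respectively.\qed
\end{proof}

The three terms of \eqref{eq:main} correspond to the three cases of Bhattacharya and Mukherjee \cite{BM}. For $\alpha\in\{1,0,-1\}$, let $\Lip^\alpha$ be the set of Lipschitz maps with $x(u)=0$ and $x(v)=\alpha$. It contains $\alpha\rho(u,\cdot)$. Let $W_\alpha$ be the supremum of the profit over $\Lip^\alpha$.

The next lemma is obtained in Refs.~\cite{BM,Kelly} from total unimodularity. We use instead the familiar device of rounding after a uniform shift; for half-integer maps this averaging appears in Bourne et al.\ \cite[Lemmas 3.2 and 5.1]{Bourne}.

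\begin{lemma}\label{lem:round}
$W(u,v)=W_1\lor W_0\lor W_{-1}$.
\end{lemma}
\begin{proof}
Clearly $W(u,v)\ge W_\alpha$ for each $\alpha$. Conversely, let $x$ be Lipschitz. Constants have profit zero, so we may assume $x(u)=0$. For $0\le\tau<1$ the map $x_\tau:=\lfloor x+\tau\rfloor$ is Lipschitz, since $x(a)\le x(b)+1$ implies $x_\tau(a)\le x_\tau(b)+1$. It is integer-valued and vanishes at $u$, so it lies in some $\Lip^\alpha$. As $\int_0^1\lfloor r+\tau\rfloor\,d\tau=r$ for every real $r$, we get $W_{uv}(x)=\int_0^1W_{uv}(x_\tau)\,d\tau\le W_1\lor W_0\lor W_{-1}$.\qed
\end{proof}

\section{Reduced Linear Programmes from a Single Truncation}\label{sec:proof}

For $a\in H$, let $s(a)$ and $t(a)$ be the distances from $a$ to $A$ and to $B$, \emph{measured in $H$} and possibly infinite. A cycle through $uv$ is a path in $H$ from $A$ to $B$, closed up by three edges. Hence the classes $\triangle(uv)$, $\square(u)$, $\pentagon(u)$, $\Fr(u)$ are the parts of $A$ on which $t$ is $0$, $1$, $2$, at least $3$. The classes of $B$ are given in the same way by $s$, and $\pentagon(u,v)$ is the set where $s=t=1$. In particular,
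\[
D_\alpha=\{a\in H: s(a)+t(a)\le1-\alpha\}.
\]

Fix $\alpha\in\{1,0,-1\}$ and define two maps on $H$:
\[
\ell:=(\alpha-1+t)\land1,\qquad h:=(1-s)\lor(\alpha-1).
\]
Both take values in $[\alpha-1,1]$ and respect every edge of $H$. Outside $D_\alpha$ we have $1-s\le\alpha-1+t$. Therefore
\begin{equation}\label{eq:barriers}
h=1\ \text{ on }A,\qquad \ell=\alpha-1\ \text{ on }B,\qquad h\le\ell\ \text{ on }H\setminus D_\alpha.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $x:G\to\R$ have $x(u)=0$ and $x(v)=\alpha$, and suppose that $x$ respects every edge that meets $\{u,v\}$ or has both ends in $D_\alpha$. Put $y:=x$ on $\{u,v\}$ and
\[
y:=(x\lor\ell)\land h\quad\text{on }H.
\]
Then $y\in\Lip^\alpha$, $\ \ell\le y\le h$ on $A\cup B$, and $W_{uv}(y)\ge W_{uv}(x)$.
\end{lemma}
\begin{proof}
The edges at $u$ and $v$ give $|x|\le1$ on $A$ and $|x-\alpha|\le1$ on $B$. So by \eqref{eq:barriers},
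\[
x\le y=x\lor\ell\le1\ \text{ on }A,\qquad \alpha-1\le y=x\land h\le x\ \text{ on }B.
\]
This shows that $W_{uv}(y)\ge W_{uv}(x)$, that $\ell\le y\le h$ on $A\cup B$, and that $y$ respects the edges at $u$ and $v$.

Now let $ab$ be an edge of $H$. If both ends lie in $D_\alpha$, then $x$, $\ell$ and $h$ respect it, and hence so does $y$. Otherwise, say $a\notin D_\alpha$. Throughout $H$ we have $\ell\land h\le y\le h$. These two bounds respect $ab$, and they coincide at $a$ by \eqref{eq:barriers}. Their values at $b$ are therefore both within $1$ of $y(a)$, and $y(b)$ lies between them.\qed
\end{proof}

\begin{theorem}[Kelly]\label{thm:main}
For every edge $uv$ of a simple, locally finite graph, the programmes \eqref{eq:LP} have optimal solutions, and
\[
W_1=1-\frac{\triangle_{uv}}{d_u\lor d_v},\qquad
W_0=\frac{n_u+\pentagon_u}{d_u}+\frac{n_v+\pentagon_v}{d_v}+\sum_k\Lambda_k^0,\qquad
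W_{-1}=\frac{n_u-1}{d_u}+\frac{2n_v}{d_v}+\sum_k\Lambda_k^{-1}.
\]
Consequently the Wasserstein distance is given by \eqref{eq:main}.
\end{theorem}
\begin{proof}
Call $x$ \emph{admissible} if it satisfies the hypothesis of Lemma~\ref{lem:trunc} and $\ell\le x\le h$ on $A\cup B$. The lemma applies both to admissible maps and to maps in $\Lip^\alpha$. It returns a map that belongs to both classes and has no smaller profit. Hence admissible maps exist, and $W_\alpha$ is the supremum of their profits.

It remains to read off this supremum. The range allowed for $x(a)$ at $a\in A\cup B$ is $[\ell(a),h(a)]$, intersected with $[-1,1]$ if $a\in A$ and with $[\alpha-1,\alpha+1]$ if $a\in B$. These ranges are row $\alpha$ of \eqref{eq:table}. The only other constraints on $H$ come from edges within $D_\alpha$, and each such edge lies in a single $R_k$. So the values on $\{u,v\}$ and on $(A\cup B)\setminus D_\alpha$ are fixed, and the sets $R_k\cap D_\alpha$ can be optimised independently. Each of these finite linear programmes is feasible and bounded, and so has an optimal solution.

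For $\alpha=1,0,-1$ the fixed values contribute, respectively,
\[
1-m_u\triangle_{uv},\qquad m_u(n_u+\pentagon_u)+m_v(n_v+\pentagon_v),\qquad m_u(n_u-1)+2m_vn_v.
\]
For $\alpha\in\{0,-1\}$ the remaining values contribute $\sum_k\Lambda_k^\alpha$, by definition. For $\alpha=1$ they lie in $[0,1]$, so the edge constraints hold automatically and the contribution is $[m_u-m_v]_+\triangle_{uv}$, giving $W_1=1-(m_u\land m_v)\triangle_{uv}$. Lemma~\ref{lem:round} now yields \eqref{eq:main}.\qed
\end{proof}

This completes the proof of the reduction. Kelly used it to obtain an exact expression when the components are small \cite[Proposition 11]{Kelly}, extending one in Ref.~\cite{KTB}. We close by deriving that expression, with one coefficient corrected.

\begin{notation}
Let $\square_\circ$ be the number of components $R_k$ that meet both $\square(u)$ and $\square(v)$. Let $\pentagon_\circ$ be the number that meet both $\pentagon(u)$ and $\pentagon(v)$, and $\square_\triangle$ the number that meet both $\triangle(uv)$ and $\square(v)$.
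\end{notation}

\begin{proposition}\label{prop:exact}
Suppose that $|R_k\cap(A\cup B)|\le2$ for every $k$. Label the edge so that $d_u\le d_v$, and put $\mu:=m_v\land(m_u-m_v)$. Then $\kappa(u,v)=m_v\triangle_{uv}-[\kappa_0]_+-[\kappa_{-1}]_+$, where
\begin{align*}
\kappa_0&:=1-m_u-m_v-m_v(\triangle_{uv}+\square_\circ)-\mu\,\square_\triangle,\\
\kappa_{-1}&:=1-m_u-m_v-m_u\triangle_{uv}-m_v(\square_\circ+\pentagon_\circ).
\end{align*}
\end{proposition}
\begin{proof}
We have $c\ge0$ on $A$ and $c<0$ on $B\setminus A$. Without the edge constraints, it would be optimal to take the top of each range in \eqref{eq:table} on $A$ and the bottom on $B\setminus A$. Call these the preferred values. For $\alpha=0$ and $\alpha=-1$ they give the profits
\[
P_0=2-m_u-m_v-2m_v\triangle_{uv},\qquad P_{-1}=3-2m_u-2m_v-(m_u+2m_v)\triangle_{uv}.
\]

If $R_k\cap(A\cup B)\subseteq\triangle(uv)$, a constant map realises the preferred values on $R_k$. Consider any other component. A shortest path in $H$ from a vertex of $R\cap A$ to $B$, or from a vertex of $R\cap B$ to $A$, stays in $R$. So $R_k\cap(A\cup B)$ consists of two vertices $a\in A$ and $b\in B$ at distance $r\in\{1,2\}$ in $R_k$, where $r=t(a)$ if $a\notin B$ and $r=s(b)$ if $b\notin A$. The edge constraints amount to $|x(a)-x(b)|\le r$, because any other variables can be given the value $(x(a)+x(b))/2$.

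By \eqref{eq:table}, the preferred values violate this condition only on the components counted by $\square_\circ$, $\pentagon_\circ$ and $\square_\triangle$. On these, $x(a)-x(b)$ exceeds $r$ by $1,0,1$ respectively when $\alpha=0$, and by $2,1,1$ when $\alpha=-1$. Removing a unit of excess costs $c(a)$ at $a$ and $m_v$ at $b$, and the ranges allow all of it to be removed at the cheaper vertex. Thus
\[
W_0=P_0-m_v\square_\circ-\mu\,\square_\triangle,\qquad
W_{-1}=P_{-1}-2m_v\square_\circ-m_v\pentagon_\circ-\mu\,\square_\triangle.
\]
Since $W_1=1-m_v\triangle_{uv}$, we obtain $W_0-W_1=\kappa_0$ and $W_{-1}-W_0=\kappa_{-1}$. Finally $\mu\,\square_\triangle\le(m_u-m_v)\triangle_{uv}$ gives $\kappa_0\ge\kappa_{-1}$, so $W_1\lor W_0\lor W_{-1}=W_1+[\kappa_0]_++[\kappa_{-1}]_+$.\qed
\end{proof}

With $\pentagon_\circ$ understood as above, this is the expression of Ref.~\cite{Kelly} after replacing $2m_u-3m_v$ by $m_u-m_v$ throughout. The printed coefficient comes from allowing the value $-2$ on $\square(v)$ when $\alpha=0$, and it can change the answer. For example, let $A=\{a_1,a_2,a_3\}$ and $B=\{a_1,a_2,b_1,b_2\}$, and let $a_1b_1$ and $a_2b_2$ be the only edges of $H$. Proposition~\ref{prop:exact} gives $\kappa(u,v)=3/10$, whereas the printed expression gives $1/4$.

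\end{document}
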